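# A Short Proof of the Ellipsoid Theorem for Helly Centers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\xi$ be a Helly center of a convex body $C\subset\mathbb R^n$, and let $E$ have least volume among the ellipsoids centered at $\xi$ that contain $C$. Barnes and Moretti proved that $E$, shrunk about $\xi$ by the factor $n^{3/2}$, lies in $C$. We give a self-contained proof that consists of adding two inequalities and comparing two volumes to first order. The factor is best possible for this ellipsoid. The same method shows that the John center is a Helly center, without assuming John's theorem.

## 1 Introduction

In 1948, John [8] showed that the smallest ellipsoid containing a convex body in $\mathbb R^n$ fits inside the body after being shrunk by the factor $n$. For a centrally symmetric body, $\sqrt n$ is enough. The standard proof first decomposes the identity matrix over contact points [1, 4, 5, 11]. A more elementary proof, for inscribed ellipsoids, fits a larger ellipsoid into the convex hull of a ball and one or two distant points [6].

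In 1982, Todd [13] determined the smallest ellipsoid containing the part of a ball between two parallel hyperplanes. Barnes and Moretti [2] later used this to obtain a counterpart of John's theorem for Helly centers, the points that divide no chord in a ratio worse than $1:n$. This counterpart, with factor $n^{3/2}$, is their Theorem 2.7. We regard it as their main result, since their use of Helly centers in linear programming rests on it. Their proof passes through a nearest boundary point, three parallel hyperplanes, a pair of similar triangles, a symmetry argument and Todd's theorem.

Belloni and Freund [3] obtained a rounding about any interior point, with a factor that depends on the symmetry of the body about that point and is at most $n^{3/2}$ at a Helly center. Xiong and Freund [14] have recently obtained a better factor when the center is allowed to move. In this language there is a quick reduction of the Barnes–Moretti theorem to John's: if $0$ is a Helly center of $C$, apply the symmetric case to $\operatorname{conv}(C\cup -C)\subset nC$. All the work is then left inside John's theorem.

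Our purpose is to give a proof with no such result behind it. Besides affine changes of coordinates, it uses only the volume of an ellipsoid and the fact that a convex body is an intersection of half-spaces. It needs no contact points, multipliers, polarity or symmetrized body, and it never computes an optimal ellipsoid.

The two ingredients are classical. Adding quadratic inequalities to obtain a covering ellipsoid appears in Kahan [9], and the parallel-cut ellipsoids of [13] belong to the resulting family. Varying a determinant in a rank-one direction is the device of Kiefer and Wolfowitz [10], and in dual form it drives Nesterov's rounding method [12]. What we contribute is the reduction of the whole Barnes–Moretti argument to one use of each.

The main result is Theorem 2.3. Its proof depends only on the volume formula at the start of Section 2 and on Lemma 2.1, which restates the definition of a Helly center. We also give short proofs of the companion results of [2]: the John center is a Helly center, a body rounder than John's bound requires has an ellipsoid of Helly centers, and cutting at Helly centers makes a linear objective converge geometrically.

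## 2 Centers of a Convex Body

A convex body is a compact convex subset of $\mathbb R^n$ with nonempty interior. Ellipsoids are solid, and $B$ is the unit ball. The least volume ellipsoids below exist by compactness. Our arguments apply to any minimizer, so we never need uniqueness.

We use two elementary facts. First, a convex body $C$ is the intersection of the closed half-spaces containing it. Hence $rB\subset C$ provided that every half-space $a^Tx\le\alpha$ containing $C$, with $\|a\|=1$, has $\alpha\ge r$. After a rotation, such a half-space reads $x_1\le\alpha$.

Second, for $t,\rho>0$ and real $\gamma$, the ellipsoid

$$(1+t)(x_1-\gamma)^2+x_2^2+\cdots+x_n^2\le\rho \tag{1}$$

has one semi-axis $\sqrt{\rho/(1+t)}$ and $n-1$ semi-axes $\sqrt\rho$. So its volume is at least that of $B$ exactly when

$$1+t\le\rho^n. \tag{2}$$

### 2.1 Helly Centers

Following [2], we call $\xi\in C$ a *Helly center*, or *H center*, of the convex body $C$ if every chord $[u,v]$ of $C$ through $\xi$ satisfies

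$$\frac1{n+1}\le\frac{\|u-\xi\|}{\|u-v\|}\le\frac n{n+1}. \tag{3}$$

It is convenient to express this by a reflection, as is usual for Minkowski's measure of symmetry [3].

**Lemma 2.1** *A point $\xi$ of a convex body $C$ is an H center if and only if $\xi-\frac1n(x-\xi)\in C$ for every $x\in C$.*

**Proof:**
Take $\xi=0$. Then (3) says that $\|u\|\le n\|v\|$ and $\|v\|\le n\|u\|$. Suppose this holds. Given $x\in C$ with $x\neq0$, choose the chord $[u,v]$ through $0$ with $x\in[0,u]$. Since $\|x\|/n\le\|v\|$, we have $-x/n\in[0,v]\subset C$. Conversely, if $-u/n$ and $-v/n$ belong to $C$, they lie on the chord $[u,v]$, and this gives the two inequalities. □

Invertible affine maps preserve H centers and ratios of volumes. In each proof below we may therefore take the given ellipsoid to be $B$.

### 2.2 John Centers

The *John center*, or *J center*, of $C$ is the center of the least volume ellipsoid containing $C$. We first relate it to H centers, and then turn to the ellipsoid whose center is prescribed to be an H center.

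#### 2.2.1 Every J Center is an H Center

The first assertion of the next theorem is John's [8]. The second is Theorem 2.4 of [2], where the first is quoted. We prove both.

**Theorem 2.1** *Let $E$ be an ellipsoid of least volume containing the convex body $C\subset\mathbb R^n$, and let $\xi$ be its center. Then $\xi+\frac1n(E-\xi)\subset C$, and $\xi$ is an H center of $C$.*

**Proof:**
Take $E=B$, and suppose $x_1\le\alpha$ on $C$. Then $(x_1+1)(x_1-\alpha)\le0$ on $C$. For $t>0$, add $t$ times this inequality to $\|x\|^2\le1$ and complete the square. We find that $C$ lies in the ellipsoid (1) with

$$\gamma=\frac{t(\alpha-1)}{2(1+t)},\qquad \rho=1+t\alpha+(1+t)\gamma^2=1+t\alpha+O(t^2).$$

Here $\rho>0$ because $C$ has interior points. By the minimality of $B$ and (2),

$$1+t\le 1+tn\alpha+O(t^2).$$

Letting $t\to0$ gives $\alpha\ge1/n$, so $\frac1nB\subset C$. In particular $-\frac1nC\subset\frac1nB\subset C$, and Lemma 2.1 applies. □

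The same product of two linear factors occurs in [5, Theorem 2.9], where it is summed over the contact points of John's decomposition. Adding it directly to the inequality of the ball makes the decomposition unnecessary.

#### 2.2.2 An Ellipsoid of H Centers

When John's factor $n$ can be improved, the points near the J center are H centers too. For the least volume ellipsoid, the following statement is due to Barnes and is given without proof in [2, Theorem 2.6]. The case $C=E$, $\tau=1$ is [2, Theorem 2.5].

**Theorem 2.2** *Let $C$ be a convex body and $E$ an ellipsoid with center $\xi$, and suppose $\xi+\frac1\tau(E-\xi)\subset C\subset E$ with $1\le\tau\le n$. Put $r=\frac{n/\tau-1}{n+1}$. Then every point of $\xi+r(E-\xi)$ is an H center of $C$.*

**Proof:**
Take $E=B$ and let $\|z\|\le r$. Since $r\le1/\tau$, we have $z\in C$. For $x\in C$,

$$\Big\|z-\frac{x-z}{n}\Big\|\le\frac{(n+1)r+1}{n}=\frac1\tau .$$

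So $z-\frac1n(x-z)\in C$, and Lemma 2.1 applies. □

#### 2.2.3 H Centers, Ellipsoids and LP

We come to the main result, Theorem 2.7 of [2]. Its proof does not use Theorems 2.1 and 2.2.

**Theorem 2.3** *(Barnes and Moretti)*
*Let $\xi$ be an H center of a convex body $C\subset\mathbb R^n$. Suppose that*

$$E=\{x:(x-\xi)^TR(x-\xi)\le1\}$$

*has least volume among the ellipsoids centered at $\xi$ that contain $C$. Then*

$$\Big\{x:(x-\xi)^TR(x-\xi)\le\frac1{n^3}\Big\}\subset C.$$

**Proof:**
Take $\xi=0$ and $E=B$, and suppose $x_1\le\alpha$ on $C$. Then $\alpha\ge0$, and we must show that $\alpha\ge n^{-3/2}$.

If $x\in C$, then $-x/n\in C$ by Lemma 2.1, so $-n\alpha\le x_1\le\alpha$. Thus $x_1^2\le n^2\alpha^2$. For $t>0$, add $t$ times this inequality to $\|x\|^2\le1$:

$$(1+t)x_1^2+x_2^2+\cdots+x_n^2\le1+tn^2\alpha^2 . \tag{4}$$

This ellipsoid is centered at $0$ and contains $C$, so its volume is at least that of $B$. By (2),

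$$1+t\le(1+tn^2\alpha^2)^n=1+tn^3\alpha^2+O(t^2). \tag{5}$$

Subtract $1$, divide by $t$ and let $t\to0$. This gives $n^3\alpha^2\ge1$. □

It is worth comparing this with the most direct way of making the proof in [2] self-contained. For $n\ge2$ and $0<w<1/\sqrt n$, one would produce the optimal ellipsoid for $B\cap\{|x_1|\le w\}$,

$$\frac{x_1^2}{nw^2}+\frac{n-1}{n(1-w^2)}\,(x_2^2+\cdots+x_n^2)\le1,$$

check that it covers this set, and prove that $nw^2\big(\tfrac{n(1-w^2)}{n-1}\big)^{n-1}<1$. In (4) the covering holds by construction, and in (5) the volume estimate is the linear term of a binomial expansion.

**Remark.** Replace the assumption that $\xi$ is an H center by the assumption that $\xi\in C$ and $\xi-\frac1s(C-\xi)\subset C$, for some $s\ge1$. The same proof, with $x_1^2\le s^2\alpha^2$, shows that it suffices to shrink $E$ by the factor $s\sqrt n$. This is the bound of Belloni and Freund [3], and $s=1$ is the symmetric case of John's theorem.

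Nothing is lost by keeping only the linear term in (5).

**Proposition 2.1** *For every $n$, the constant $1/n^3$ in Theorem 2.3 is the largest possible.*

**Proof:**
Let $e_1,\dots,e_n$ be the standard basis, and let $C$ be the convex hull of the segments $[-e_i/n,\,e_i]$. The map $x\mapsto-x/n$ sends each segment into itself, so $0$ is an H center. If an ellipsoid $x^TRx\le1$ contains $C$, then $R_{ii}\le1$ for all $i$, and $\det R\le(\operatorname{tr}R/n)^n\le1$ by the arithmetic–geometric mean inequality. Since $C\subset B$, the ball $B$ has least volume among these ellipsoids. Finally, $C$ lies in the half-space $x_1+\cdots+x_n\ge-1/n$, whose boundary is at distance $n^{-3/2}$ from $0$. □

In [2], Theorem 2.3 leads to a linear programming method that uses $O(n^{3/2})$ H centers to halve the optimality gap. For that application one can do without the ellipsoid. We cut at the center itself, as in Huard's method of centers [7], and apply the reflection argument familiar for centroids.

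**Proposition 2.2** *Let $S_0\subset\mathbb R^n$ be a full-dimensional polytope, let $c\ne0$, and let $x^*$ minimize $c^Tx$ on $S_0$. For $k\ge0$, let $\xi^k$ be an H center of $S_k$, and put $S_{k+1}=\{x\in S_k:c^Tx\le c^T\xi^k\}$. Then*

$$c^T\xi^k-c^Tx^*\le\Big(\frac n{n+1}\Big)^k\,(c^T\xi^0-c^Tx^*).$$

**Proof:**
An H center is an interior point, as we see by applying (3) to a chord through an interior point. So every $S_k$ is full-dimensional, and every $S_k$ contains $x^*$. By Lemma 2.1, the point $\xi^{k+1}+\frac1n(\xi^{k+1}-x^*)$ belongs to $S_{k+1}$, so its objective value is at most $c^T\xi^k$. Subtracting $c^Tx^*$ gives

$$\Big(1+\frac1n\Big)(c^T\xi^{k+1}-c^Tx^*)\le c^T\xi^k-c^Tx^*,$$

and the claim follows by induction. □

Since $(1+1/n)^n\ge2$, every $n$ steps at least halve the gap. This counts centers only, and says nothing about the cost of finding one.
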